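\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb}
\usepackage[margin=30mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}_1}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\vp}[1]{\mathrm{vec}_+(#1)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[From OSCAR to Optimal Atomic Norms]{From OSCAR to Optimal Atomic Norms:
Face Stability with Few Colors}
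\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how stably a norm on $\R^m$ can preserve the zeros and ties of vectors
with at most $r$ colors, that is, $r$ distinct nonzero magnitudes. Stability is
measured by the face-stability threshold of Graczyk, Ko{\l}odziejek, Nakashima
and Wilczy\'nski, taken in $\ell_\infty$ along the coloring subspaces, for norms
dominated by $\ell_1$. As soon as $r\geq2$, the best SLOPE norm is OSCAR, with
threshold $1/(2m-1)$. We determine the optimum over all norms within a factor of
$9$, for every $r$ and $m$, by a lower bound and an explicit polyhedral
construction. For fixed $r$ the optimum has order $r!/(\log m)^r$. There is a
sharp transition at $r=\log m/(\frac12+\log2)$: below it OSCAR loses a power of
$m$, and above it OSCAR is asymptotically optimal. Under an irrepresentability
condition, the new norm recovers edge colorings of precision matrices. On
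two-colored matchings with $p$ vertices it tolerates covariance errors of order
$(\log p)^{-4}$, while every SLOPE norm fails on one of them at order $1/p$.
\end{abstract}

\maketitle

\section{Introduction}

A colored graphical model restricts a precision matrix by zeros and by
equalities between entries \citep{HL08}. It is most parsimonious when many edges
share a few values. Such a coloring can be estimated by penalizing the Gaussian
likelihood with a fusion penalty \citep{GM15}, or with a sorted $\ell_1$ norm
such as OSCAR or SLOPE \citep{BR08,SLOPE15}.

\citet{GKNW} give a recovery theorem for polyhedral penalties. The geometry of
the penalty enters it through a face-stability threshold $\tau_\diamond$, which
limits both the dependence allowed by their irrepresentability condition and the
admissible error in the sample covariance. They propose designing norms to make
the guarantee as strong as possible, and they optimize $\tau_\diamond$ over SLOPE
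weights in two cases. With $m$ penalized entries, the optimum is about
$1/\log_2m$ if there is one color, and it is $1/(2m-1)$, attained by OSCAR, if
nothing is known about the coloring.

For a graph on $p$ vertices, $m=p(p-1)/2$, so the two values are far apart.
Within SLOPE and the fusion penalties, a second color already forces the smaller
one (Proposition~\ref{prop:slope}). We show that other norms avoid this collapse,
and we find how well any norm can do. Roughly, each of the first few colors costs
one factor of $\log m$.

\subsection{Problem setup}

The \emph{colors} of $x\in\R^m$ are the distinct nonzero values of $|x_i|$, and
the \emph{color classes} are the corresponding sets of indices. The
\emph{coloring} of $x$ consists of its signs, its classes and the order of the
classes. The \emph{coloring subspace} $\cS(x)$ is spanned by the restrictions of
$\mathrm{sign}(x)$ to the classes. These are the SLOPE pattern and pattern
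subspace of \citet{7aut}. Let $\mathfrak C_r$ be the family of subspaces $\cS(x)$
for which $x$ has at most $r$ colors; it includes $\{0\}$.

Given a sample covariance $\hat\Sigma$ and a gauge $J$ on $\R^m$, the estimator is
\begin{equation}\label{eq:est}
\hat K=\operatorname*{arg\,min}_{K\succ0}
\bigl\{\mathrm{tr}(\hat\Sigma K)-\log\det K+2\lambda J(\vp K)\bigr\},
\end{equation}
where $\vp K$ lists the entries below the diagonal. The gauge may depend on $m$
and on the bound $r$. It may not depend on the colors, or on the sizes or
positions of the classes.

\subsection{Contributions of the paper}

\emph{A lower bound for all norms.} We bound the reciprocal threshold of any
normalized gauge from below by the length of a sequence of averaging operations,
and we build long sequences recursively. In the denoising problem the bound
extends to all convex penalties (Corollary~\ref{cor:prox}).

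\emph{A matching atomic norm.} We construct a maximum of finitely many SLOPE
norms that meets this bound within a factor of $9$ (Theorem~\ref{thm:main}). It
can be evaluated in $O(rm^3)$ operations. Its polyhedral patterns carry more
information than the coloring, which is necessary for any improvement on OSCAR
when $r\geq2$. The target of recovery is still the coloring.

\emph{A transition in the number of colors.} Knowing that there are at most $r$
colors improves on OSCAR by a power of $m$ until $r$ reaches about
$0.84\log m$. Beyond that point the gain vanishes asymptotically, and it is
exactly zero once $r\geq1+\log_2(m-1)$ (Corollary~\ref{cor:regimes}).

The closest earlier results are those of \citet[Section~7]{GKNW} described
above. Patterns of general polyhedral gauges were developed by \citet{GSST}, who
also study thresholded estimators; our lower bound does not apply to those.
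\citet{HWBK} modify the weights of the fused lasso to improve pattern recovery,
and \citet{H26} derive limit laws for graphical SLOPE patterns. Both papers keep
the dimension fixed.

Some of our tools have precedents. Invariance of a set under a proximal map is
classically characterized by a projection inequality \citep{Brezis}, and total
lengths of sequences of projections were studied by \citet{GT}. Our recursion
resembles the amplification that raises the backlog in cup games from logarithmic
to linear \citep{KW}. The recovery theorem uses the primal-dual witness method of
\citet{W09} and \citet{RWRY}, as adapted by \citet{GKNW}.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} defines the threshold and the new norm.
Section~\ref{sec:main} states the results. Section~\ref{sec:road} proves the main
theorem from four lemmas. The Appendix proves these lemmas and the statistical
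consequences. Logarithms are natural unless a base is shown, and $m\geq2$
throughout.

\section{Preliminaries}\label{sec:prelim}

\subsection{Face-stability threshold}

A \emph{gauge} is a finite sublinear function $J$ that is positive away from $0$.
It is the support function of its dual ball $B^\ast=\partial J(0)$. We call $J$
\emph{normalized} if $B^\ast\subset[-1,1]^m$, or equivalently
$J\leq\|\cdot\|_1$. For the SLOPE norm $\|x\|_w=\sum_iw_i|x|_{(i)}$, with
$w_1\geq\dots\geq w_m\geq0$ and $w_1>0$, this means $w_1\leq1$. We write
$\PP_\cS$ for the orthogonal projection onto $\cS$, $\dist$ for the $\ell_1$
distance, and $\one_k$ for the indicator of the first $k$ coordinates.

\begin{definition}
For a gauge $J$ and a subspace $\cS$, put
\[
\tau(J,\cS)=\sup\bigl\{t\geq0\colon f+\pi\in B^\ast\text{ for all }
f\in\PP_\cS B^\ast,\ \pi\in\cS^\perp,\ \|\pi\|_\infty\leq t\bigr\},
\]
with $\sup\emptyset=-\infty$. Set
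\[
\tau_r(J)=\min_{\cS\in\mathfrak C_r}\tau(J,\cS),\qquad
\tau_r^\ast(m)=\sup_{J\text{ normalized}}\tau_r(J).
\]
\end{definition}

This extends Definition~2.7 of \citet{GKNW}, with $\ell_\infty$ as the auxiliary
norm. There the same condition is imposed at one point $f_{\mathrm I}$, the
projection of a face of $B^\ast$ onto its pattern subspace. Suppose that $J$ is
polyhedral and that generic points of $\cS$ have pattern subspace $\cS$. Then the
vertices of $\PP_\cS B^\ast$ are the gradients of $J|_\cS$ at those points, which
are the vectors $f_{\mathrm I}$. By convexity, $\tau(J,\cS)$ is the smallest of
the corresponding thresholds $\tau_\diamond(\mathrm I)$.

In particular, their Lemma~7.1 shows that the OSCAR weights
$w_i=(2(m-i)+1)/(2m-1)$ have threshold at least $1/(2m-1)$ on every coloring
subspace. Hence
\begin{equation}\label{eq:oscar}
\tau^\ast_r(m)\geq1/(2m-1)\qquad\text{for every }r.
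\end{equation}

\begin{lemma}\label{lem:ineq}
For $t\geq0$, we have $\tau(J,\cS)\geq t$ if and only if
\begin{equation}\label{eq:descent}
J(x)\geq J(\PP_\cS x)+t\,\dist(x,\cS)\qquad\text{for all }x\in\R^m.
\end{equation}
\end{lemma}

\begin{proof}
The support function of $\{\pi\in\cS^\perp\colon\|\pi\|_\infty\leq1\}$ is
$\dist(\cdot,\cS)$, and that of $\PP_\cS B^\ast$ is $J\circ\PP_\cS$. So
\eqref{eq:descent} is the defining inclusion written in terms of support
functions.
\end{proof}

\subsection{Faces of the SLOPE ball}

We use the following description \citep[Appendix~A.3]{GKNW}. Divide $w$ into
consecutive blocks that match the color classes of $y$ in decreasing order,
followed by a block for the zeros of $y$. Then $v\in\partial\|y\|_w$ exactly when
two conditions hold. On each class, $(\mathrm{sign}(y_i)v_i)$ is a convex
combination of permutations of its block. On the zeros, $v$ is a convex
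combination of signed permutations of the last block.

Call a nonincreasing block $b\in\R^\ell$ with mean $\bar b$ \emph{$t$-spread} if
\[
\sum_{i\leq j}(b_i-\bar b)\geq t\min\{j,\ell-j\}\qquad(0\leq j\leq\ell).
\]

\begin{lemma}\label{lem:spread}
Suppose that $w_m\geq t$ and that the block of each color class of $y$ is
$t$-spread. Then some $f\in\cS(y)$ satisfies $f+\pi\in\partial\|y\|_w$ for all
$\pi\in\cS(y)^\perp$ with $\|\pi\|_\infty\leq t$.
\end{lemma}

\begin{proof}
We may assume $y\geq0$. Let $f$ be the block mean on each class and $0$
elsewhere. On a class of size $\ell$ the entries of $\pi$ sum to zero, so any $j$
of them sum to at most $t\min\{j,\ell-j\}$. Thus the block majorizes $f+\pi$ on
that class, and the first condition follows from the theorem of \citet{Rado}. The
second holds because the signed permutations of a block with entries at least $t$
have a convex hull containing the cube of radius $t$.
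\end{proof}

\subsection{The recursion}

Define functions on $[0,\infty)$ by $\phi_0(t)=\min\{t,1\}$ and
\begin{equation}\label{eq:rec}
\sigma_s(t)=\int_0^t\frac{\phi_s(\lceil u\rceil)}{\lceil u\rceil}\,du,
\qquad \phi_{s+1}(t)=\phi_s(t/2)+\sigma_s(t/2).
\end{equation}
At integers, $\sigma_s(k)=\sum_{j=1}^k\phi_s(j)/j$. By induction, $\phi_s$ and
$\sigma_s$ are concave, nondecreasing and linear between consecutive integers,
and both equal $t$ on $[0,2^s]$. In particular $\phi_s(t)/t$ is nonincreasing.
It follows that $\sigma_s\geq\phi_s$ and $\phi_{s+1}\geq\phi_s$.

The recursion has a probabilistic approximation. Let $U_1,U_2,\dots$ be
independent and uniform on $(0,1)$, and put
\[
Y_i=\max\{2,1/U_i\},\qquad \Lambda_r(t)=\E\min\{t,\,Y_1\cdots Y_r\}.
\]

\subsection{The new norm}\label{sec:norm}

For $s,n\geq1$ and $0\leq k\leq n$, set
\[
\gamma_{s,n}(k)=\sum_{j=0}^{\min\{k,n-k\}-1}\bigl(\phi_s(n-1)-\phi_s(2j)\bigr),
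\qquad a_{s,n}(k)=\frac{\gamma_{s,n}(k)}{k}\quad(k\geq1).
\]
The \emph{base vector} of length $n$ consists of $\lfloor n/2\rfloor$ entries
$\frac12$, then one entry $0$ if $n$ is odd, then $\lfloor n/2\rfloor$ entries
$-\frac12$. Let $\cW_0(n)$ contain only this vector. For $s\geq1$, let $\cW_s(n)$
consist of $\cW_{s-1}(n)$ and all concatenations
\begin{equation}\label{eq:split}
\bigl(u+a_{s,n}(k)\one,\ \ u'-a_{s,n}(n-k)\one\bigr),
\end{equation}
where $1\leq k<n$, $u\in\cW_{s-1}(k)$ and $u'\in\cW_{s-1}(n-k)$. We call $k$ the
\emph{split}.

\begin{definition}
Put $\Phi=\phi_r(2m-1)$. For $w\in\cW_r(2m)$, define $\hat w\in\R^m$ by
\[
\hat w_i=\frac{1+4\Phi+2(w_{2i-1}+w_{2i})}{1+8\Phi},
\qquad\text{and let}\qquad J_r(x)=\max_{w\in\cW_r(2m)}\|x\|_{\hat w}.
\]
\end{definition}

Lemma~\ref{lem:weights} shows that
$1\geq\hat w_1\geq\dots\geq\hat w_m\geq1/(1+8\Phi)$. So $J_r$ is a normalized
polyhedral norm, invariant under signed permutations. After sorting, it is
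evaluated by the dynamic program \eqref{eq:dp} below. This has $O(rm^2)$ states,
one for each level and interval, and $O(m)$ choices per state.

\section{Main results}\label{sec:main}

\subsection{The limit of SLOPE and fusion penalties}

\begin{proposition}\label{prop:slope}
Let $J$ be a normalized gauge with
$J(\one_{k-1}+\one_{k+1})=J(\one_{k-1})+J(\one_{k+1})$ for $1\leq k<m$. Then
$\tau_2(J)\leq1/(2m-1)$.
\end{proposition}

\begin{proof}
Assume $t=\tau_2(J)>0$ and put $w_k=J(\one_k)-J(\one_{k-1})$. Apply
\eqref{eq:descent} to $\one_k$, with the classes $\{1,\dots,k-1\}$ and
$\{k,k+1\}$. The distance is $1$ and the projection is
$(\one_{k-1}+\one_{k+1})/2$, so $w_k-w_{k+1}\geq2t$. Projecting $\one_m$ onto the
span of $\one_{m-1}$ gives $w_m\geq t$. Hence $1\geq w_1\geq(2m-1)t$.
\end{proof}

The hypothesis holds for every SLOPE norm and every fusion penalty
$\sum_ic_i|x_i|+\sum_{i<j}c_{ij}|x_i-x_j|$. It also holds for any atomic norm
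whose pattern is determined by the coloring, because such a norm is linear on the
cone of vectors with a given coloring.

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
For all $m\geq2$ and $r\geq1$,
\begin{equation}\label{eq:main}
1+\phi_r(2m-2)\leq\frac1{\tau_r^\ast(m)}\leq\frac1{\tau_r(J_r)}
\leq1+8\phi_r(2m-1).
\end{equation}
In particular, $\tau_r(J_r)\geq\tau_r^\ast(m)/9$ and
\[
\tfrac13\Lambda_r(m)\leq1/\tau_r^\ast(m)\leq17\Lambda_r(m).
\]
\end{theorem}

\begin{corollary}\label{cor:regimes}
Let $r_\ast=\log m/(\frac12+\log2)$ and fix $\varepsilon\in(0,1)$. In
\textup{(i)--(iii)}, $m\to\infty$.
\begin{enumerate}
\item[(i)] For fixed $r$, $\Lambda_r(m)\sim(\log m)^r/r!$, so $\tau_r^\ast(m)$
has order $r!/(\log m)^r$. If $r=o(\log m)$, then $\tau^\ast_r(m)=m^{-o(1)}$.
\item[(ii)] If $r\leq(1-\varepsilon)r_\ast$, then eventually
$\tau_r^\ast(m)\geq m^{-1+c}$, where $c=c(\varepsilon)>0$.
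\item[(iii)] If $r\geq(1+\varepsilon)r_\ast$, then $(2m-1)\tau_r^\ast(m)\to1$.
\item[(iv)] If $r\geq1+\log_2(m-1)$, then $\tau_r^\ast(m)=1/(2m-1)$.
\end{enumerate}
\end{corollary}

The threshold arises from a sufficient condition for recovery. In the denoising
problem it also measures a cost that no convex penalty can avoid. Write
$\prox_J(y)$ for the minimizer of $\frac12\|z-y\|_2^2+J(z)$.

\begin{corollary}\label{cor:prox}
Consider the convex functions $J\colon\R^m\to\R$ for which
$\prox_J(x+e)\in\cS(x)$ whenever $x\in\R^m$ has at most $r$ colors and
$\|e\|_\infty\leq1$. The infimum of $\sup_y\|\prox_J(y)-y\|_\infty$ over these
functions lies between $1/\tau_r^\ast(m)$ and $2/\tau_r^\ast(m)$.
\end{corollary}

\subsection{Recovery of colored precision matrices}

Let $K^\ast\succ0$ be nondiagonal, with inverse $\Sigma^\ast$ and at most $d$
nonzero entries per row. Let $\theta$ be the least distance between two distinct
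numbers among $0$ and the colors of $\vp{K^\ast}$. Put $\cS=\cS(\vp{K^\ast})$,
and let $P$ be the orthogonal projection onto
$\cM=\{K\in\Sym(p)\colon\vp K\in\cS\}$. Define
\[
\Gamma\Delta=\Sigma^\ast\Delta\Sigma^\ast,\qquad
H=(P\Gamma|_\cM)^{-1}P,\qquad Q=\Gamma H.
\]
Write $|\cdot|_\infty$ for the entrywise maximum norm. Let $\kappa\geq1$ bound
both the absolute row sums of $\Sigma^\ast$ and the norm of $H$ on
$(\Sym(p),|\cdot|_\infty)$.

\begin{theorem}\label{thm:rec}
Let $J$ be a normalized gauge and let $0<\tau\leq\min\{1,\tau(J,\cS)\}$. Assume
that, for some $\alpha\in(0,1]$,
\begin{equation}\label{eq:irr}
|(Q-I)F|_\infty\leq(1-\alpha)\tau
\end{equation}
for every symmetric $F$ with zero diagonal and $\vp F\in\PP_\cS B^\ast$. Set
\[
\lambda=\min\Bigl\{\frac{\theta}{7\kappa},\frac{\alpha\tau}{72\kappa^8d}\Bigr\},
\qquad\delta=\frac{\alpha\tau\lambda}{4\kappa^3}.
\]
If $\hat\Sigma\succeq0$ has positive diagonal and
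$|\hat\Sigma-\Sigma^\ast|_\infty\leq\delta$, then $\vp{\hat K}$ has the coloring
of $\vp{K^\ast}$, and $|\hat K-K^\ast|_\infty\leq3\kappa\lambda$.
\end{theorem}

Condition \eqref{eq:irr} is the irrepresentability condition of \citet{GKNW},
imposed on the whole restricted dual ball. If there are at most $r$ colors, we
may take $J=J_r$ and $\tau=1/(17\Lambda_r(m))$. The next result compares the
estimators themselves, on a class where \eqref{eq:irr} holds automatically.

\begin{corollary}\label{cor:match}
Let $\mathcal K_p$ be the set of nondiagonal symmetric $p\times p$ matrices with
unit diagonal, off-diagonal entries in $\{0,\frac14,\frac12\}$, and a matching as
their graph. There is an absolute constant $c>0$ such that the following hold for
$p\geq36$.
\begin{enumerate}
\item[(i)] With $J=J_2$ and a value of $\lambda$ depending only on $p$,
estimator \eqref{eq:est} recovers the coloring of every $K^\ast\in\mathcal K_p$
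from every $\hat\Sigma\succeq0$ with
$|\hat\Sigma-\Sigma^\ast|_\infty\leq c/(\log p)^4$.
\item[(ii)] For every SLOPE norm there are $K^\ast\in\mathcal K_p$ and
$\hat\Sigma\succ0$, with
$|\hat\Sigma-\Sigma^\ast|_\infty=3/\lfloor p/4\rfloor$, for which no
$\lambda\geq0$ recovers the coloring.
\end{enumerate}
\end{corollary}

For Gaussian data, (i) and Bernstein's inequality give recovery with probability
$1-\varepsilon$ from $O((\log p)^8\log(p/\varepsilon))$ observations. We do not
claim that this power of the logarithm is optimal.

\section{Roadmap to the proofs}\label{sec:road}

\subsection{Long averaging paths}

An \emph{$s$-path} in $\R^n$ is a finite sequence $x^i=\PP_{\cS_i}x^{i-1}$ that
ends at a constant vector, where $\cS_i$ is the space of vectors constant on the
cells of some partition into at most $s+1$ cells. Its \emph{length} is
$\sum_i\dist(x^{i-1},\cS_i)$. Let $G_s(k,n)$ be the supremum of the lengths of
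$s$-paths starting at $\one_k$. The map $x\mapsto\one-x$ and a permutation show
that $G_s(k,n)=G_s(n-k,n)$.

To make a long path, we enlarge the support of $\one_k$ by one coordinate at a
time. The new coordinate is a unit deficit among $k+1$ entries. Removing this
deficit is a copy of the original problem, with one cell fewer available.

\begin{lemma}\label{lem:paths}
For all $s\geq0$ and $n\geq1$, $G_s(1,n)\geq\phi_s(n-1)$.
\end{lemma}

\subsection{The basic bounds}

The coefficients of Section~\ref{sec:norm} come from solving the same recursion
with equality. When $s\geq1$ is fixed, we abbreviate $\phi=\phi_{s-1}$,
$\sigma=\sigma_{s-1}$, $\psi=\phi_s$, $\gamma_n=\gamma_{s,n}$ and $a_n=a_{s,n}$.

\begin{lemma}\label{lem:coef}
For $1\leq k<n$,
\begin{enumerate}
\item[(a)] $a_n(k)+\phi(k-1)\leq\psi(n-1)$;
\item[(b)] $a_n(k)-a_n(k+1)\geq\phi(k)/k$;
\item[(c)] $a_n(k)+a_n(n-k)\geq\phi(k-1)+\phi(n-k-1)$;
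\item[(d)] $\gamma_n(k)-\gamma_{n-1}(k-1)\leq\frac{n-k}{n-1}\psi(n-1)$.
\end{enumerate}
\end{lemma}

For nonincreasing $x\in\R^n$, put $N_s(x)=\max_{w\in\cW_s(n)}\langle w,x\rangle$.
Write $x_{i:j}=(x_i,\dots,x_j)$, and let $\bar x_{i:j}$ be its mean. By
\eqref{eq:split}, $N_s(x)=\max_{0\leq k\leq n}T(k)$ for $s\geq1$, where
$T(0)=T(n)=N_{s-1}(x)$ and otherwise
\begin{equation}\label{eq:dp}
T(k)=\gamma_n(k)(\bar x_{1:k}-\bar x_{k+1:n})
+N_{s-1}(x_{1:k})+N_{s-1}(x_{k+1:n}).
\end{equation}

\begin{lemma}\label{lem:weights}
Every $w\in\cW_s(n)$ is nonincreasing, sums to zero, and satisfies
$\|w\|_\infty\leq\phi_s(n-1)$. For $n\geq2$ and nonincreasing $x\in\R^n$,
\begin{equation}\label{eq:delete}
N_s(x)\leq N_s(x_{2:n})+\phi_s(n-1)(x_1-\bar x_{2:n}).
\end{equation}
\end{lemma}

\subsection{Structure of the maximizing weights}

Inequality \eqref{eq:delete} lets us move a split out of the first and last level
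sets of $x$ without loss. Each split then removes a value from both sides, and
$s$ levels of splitting are enough to separate $s+1$ values.

\begin{lemma}\label{lem:max}
If $x\in\R^n$ is nonincreasing and takes at most $s+1$ values, then $N_s(x)$ is
attained by a vector that is $\frac14$-spread on every level set of $x$ of size
at least three.
\end{lemma}

The exception for sets of size two is the reason for doubling the coordinates in
the definition of $J_r$.

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} Let $J$ be normalized, with $t=\tau_r(J)>0$. Take an
$(r-1)$-path from $\one_k$ in $\R^{k+1}$ and pad it with zeros. It uses only
subspaces in $\mathfrak C_r$, and it ends at $\frac k{k+1}\one_{k+1}$. Sum
\eqref{eq:descent} along the path. Since
$G_{r-1}(k,k+1)=G_{r-1}(1,k+1)\geq\phi_{r-1}(k)$, we get
\begin{equation}\label{eq:chain}
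J(\one_k)\geq\tfrac k{k+1}J(\one_{k+1})+t\phi_{r-1}(k),\qquad1\leq k<m.
\end{equation}
Inequality \eqref{eq:descent} also gives $J(\one_m)\geq J(\one_{m-1})+t$.
Together with \eqref{eq:chain} at $k=m-1$, this yields
$J(\one_m)/m\geq t(1+\phi_{r-1}(m-1))$. Dividing \eqref{eq:chain} by $k$ and
summing, we obtain
\[
1\geq J(\one_1)\geq t\bigl(1+\phi_{r-1}(m-1)+\sigma_{r-1}(m-1)\bigr)
=t\bigl(1+\phi_r(2m-2)\bigr).
\]

\emph{Upper bound.} Put $t=1/(1+8\Phi)$. Fix $\cS\in\mathfrak C_r$ and
$x\in\R^m$, and let $y=\PP_\cS x$. Then $y$ has at most $r$ colors and
$\cS(y)\subset\cS$. Let $z\in\R^{2m}$ list the numbers $|y_i|$ in nonincreasing
order, each twice. It takes at most $r+1$ values, so Lemma~\ref{lem:max} provides
a vector $w$ attaining $N_r(z)$. For this vector, $J_r(y)=\|y\|_{\hat w}$.

A color class of size $\ell\geq2$ corresponds to a level set of $z$ of size
$2\ell\geq4$. The total excess over the mean of the first $j$ entries of its
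block in $\hat w$ is $2t$ times that of the first $2j$ entries of its block in
$w$. It is therefore at least
\[
2t\cdot\tfrac14\min\{2j,2\ell-2j\}=t\min\{j,\ell-j\}.
\]
Blocks of length one are trivially $t$-spread, and $\hat w_m\geq t$. Take $f$
from Lemma~\ref{lem:spread}; then $f\in\cS$ and $\langle f,y\rangle=J_r(y)$. For
every $\pi\in\cS^\perp\subset\cS(y)^\perp$ with $\|\pi\|_\infty\leq t$,
\[
J_r(x)\geq\|x\|_{\hat w}\geq\langle f+\pi,x\rangle=J_r(y)+\langle\pi,x\rangle.
\]
Maximizing over $\pi$ gives \eqref{eq:descent} and proves \eqref{eq:main}. Since
$\phi_r$ is $1$-Lipschitz, the outer terms of \eqref{eq:main} differ by a factor
of at most $9$.

\emph{Comparison with $\Lambda_r$.} The function $v_s(u)=\phi_s(u)/u$ is
nonincreasing, and \eqref{eq:rec} reads
\[
v_s(u)=\tfrac12v_{s-1}(u/2)+\int_0^{1/2}v_{s-1}(\lceil u\xi\rceil)\,d\xi .
\]
Hence $\E v_{s-1}(u/Y_1+1)\leq v_s(u)\leq\E v_{s-1}(u/Y_1)$. Put
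$Z_j=Y_1\cdots Y_j$. Iterating and using $Y_i\geq2$, we get
\begin{equation}\label{eq:compare}
\E v_{r-j}(u/Z_j+2)\leq v_r(u)\leq\E v_{r-j}(u/Z_j),\qquad0\leq j\leq r.
\end{equation}
Now $v_0(u)=\min\{1,1/u\}$ and $v_0(u+2)\geq v_0(u)/3$, so the case $j=r$ gives
$\Lambda_r/3\leq\phi_r\leq\Lambda_r$. The last assertion follows from
$2m-2\geq m$, $\Lambda_r(2m)\leq2\Lambda_r(m)$ and $\Lambda_r(m)\geq1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
Conditioning on $Y_1$ gives
\[
\Lambda_r(t)=\Lambda_{r-1}(t/2)+\int_0^{t/2}\Lambda_{r-1}(u)\,\frac{du}u,
\qquad\Lambda_0(t)=\min\{t,1\}.
\]
The first claim of (i) follows by induction. For $0<\eta<1$,
\[
\Lambda_r(m)\leq m^{1-\eta}(\E Y_1^\eta)^r,\qquad
\E Y_1^\eta=2^{\eta-1}\,\frac{2-\eta}{1-\eta}.
\]
Taking $\eta$ close to $1$ proves the second claim of (i). As $\eta\to0$, we have
$\log\E Y_1^\eta=\eta(\frac12+\log2)+O(\eta^2)$, so a small $\eta$ proves (ii).

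Since $v_2=1$ on $(0,4]$, inequality \eqref{eq:compare} with $j=r-2$ gives
$v_r(2m-2)\geq\P(Z_{r-2}\geq m-1)$. We have $\E\log Y_1=\frac12+\log2$, so in
case (iii) this probability tends to $1$ by the law of large numbers. In case
(iv), $2m-2\leq2^r$, so $v_r(2m-2)=1$. Both claims now follow from
\eqref{eq:main} and \eqref{eq:oscar}.
\end{proof}

\appendix

\section{Proofs}

\subsection{Proofs from Section~\ref{sec:road}}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
The case $n=1$ is trivial. For $s=0$ and $n\geq2$, one projection onto the
constants has length $1$. Let $s\geq1$, assume the claim for $s-1$, and write
$G(k)=G_s(k,n)$.

Starting from $\one_k$, run an $(s-1)$-path on the first $k+1$ coordinates, and
keep the other coordinates in one further cell. This reaches
$\frac k{k+1}\one_{k+1}$, from which any $s$-path may follow. Therefore
\begin{equation}\label{eq:G}
G(k)\geq\phi(k)+\tfrac k{k+1}G(k+1),\qquad0\leq k<n.
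\end{equation}
We may assume $G(1)<\infty$, and then every $G(k)$ is finite. Dividing by $k$ and
summing gives $G(1)\geq\sigma(k-1)+G(k)/k$ for $1\leq k\leq n$.

If $n=2h+1$, then $G(h)=G(h+1)$, and \eqref{eq:G} gives
$G(h+1)/(h+1)\geq\phi(h)$. So $G(1)\geq\sigma(h)+\phi(h)=\psi(n-1)$.

If $n=2h$, then $G(h+1)=G(h-1)$. Combining \eqref{eq:G} at $h$ and at $h-1$ gives
\[
G(h)/h\geq\tfrac12\bigl(\phi(h-1)+\phi(h)+\phi(h)/h\bigr).
\]
So $G(1)\geq\sigma(h-\frac12)+\phi(h-\frac12)=\psi(n-1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coef}]
The increments $b_j=\gamma_n(j+1)-\gamma_n(j)$ satisfy $b_j=-b_{n-1-j}$, and
$b_j=\psi(n-1)-\psi(2j)$ when $2j\leq n-1$. They are nonincreasing, so $\gamma_n$
is concave. For the remaining $j$, concavity of $\psi$ gives
$b_j\leq\psi(n-1)-\psi(2j)$. By \eqref{eq:rec},
$\sum_{j<k}\psi(2j)=k\sigma(k-1)$. Thus
\begin{equation}\label{eq:a}
a_n(k)\leq\psi(n-1)-\sigma(k-1),\quad\text{with equality if }k\leq(n+1)/2.
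\end{equation}

(a) This follows from \eqref{eq:a} and $\sigma\geq\phi$.

(b) An equivalent form, which is trivially an equality at $k=0$, is
\begin{equation}\label{eq:b}
\gamma_n(k)-k\,a_n(k+1)\geq\phi(k).
\end{equation}
By \eqref{eq:a}, equality holds for $k\leq(n-1)/2$. Let $k\geq n/2$, and put
$j=n-1-k$ and $A=a_n(j+1)$. Symmetry and the equality case give
$\gamma_n(k)=(j+1)A$ and $\gamma_n(k+1)=\gamma_n(j)=jA+\phi(j)$. The left side of
\eqref{eq:b} is therefore $(nA-k\phi(j))/(k+1)$.

Put $t=(n-1)/2=(j+k)/2$, $\beta=\phi(t)/t$ and $\mu=\phi(k)/k\leq\beta$. On
$[j,t]$ the slope of $\sigma$ is at least $\beta$, except on a final interval of
length at most $\frac12$, where it is at least $\mu$. Hence
\[
A=\phi(t)+\sigma(t)-\sigma(j)\geq k\beta-\tfrac12(\beta-\mu).
\]
Using $n/2\leq k$ and then the concavity of $\phi$, we get
\[
nA\geq(n-1)k\beta+k\mu=2k\phi(t)+\phi(k)\geq k\phi(j)+(k+1)\phi(k).
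\]
This proves \eqref{eq:b}.

(c) Inequality \eqref{eq:b} at $k-1$ and at $n-k-1$ gives
\begin{align*}
a_n(k)&\geq\phi(k-1)+\gamma_n(k)-\gamma_n(k-1),\\
a_n(n-k)&\geq\phi(n-k-1)+\gamma_n(k)-\gamma_n(k+1).
\end{align*}
Add these and use the concavity of $\gamma_n$.

(d) Put $\nu=\psi(n-1)/(n-1)$, so that $\psi(n-1)-\psi(n-2)\leq\nu$. If
$n-k\leq n/2$, then by symmetry and \eqref{eq:a} the left side equals
$(n-k)(\psi(n-1)-\psi(n-2))\leq(n-k)\nu$. If $k<n/2$, it equals
\[
(k-1)\bigl(\psi(n-1)-\psi(n-2)\bigr)+\psi(n-1)-\psi(2k-2).
\]
Since $\psi(2k-2)\geq(2k-2)\nu$, this too is at most $(n-k)\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
We use induction on $s$. Base vectors have the three stated properties, and
vectors in $\cW_{s-1}(n)$ keep them because $\phi\leq\psi$. A vector
\eqref{eq:split} sums to zero because $\gamma_n(k)=\gamma_n(n-k)$. It is
nonincreasing by Lemma~\ref{lem:coef}(c), and its first and last entries are
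bounded by Lemma~\ref{lem:coef}(a).

For \eqref{eq:delete} with $s=0$, note that
$N_0(x)=\frac12\min_c\|x-c\one\|_1$. If $c$ is a median of $x_{2:n}$, then
\[
N_0(x)-N_0(x_{2:n})\leq\tfrac12(x_1-c)\leq x_1-\bar x_{2:n}.
\]

Let $s\geq1$, and let $k$ maximize $T$. If $k\in\{0,n\}$, use the induction
hypothesis, $N_{s-1}\leq N_s$ and $\phi\leq\psi$. If $k=1$, use \eqref{eq:dp},
$\gamma_n(1)=\psi(n-1)$ and $N_{s-1}\leq N_s$. Otherwise put
$u=x_1-\bar x_{2:k}\geq0$ and $g=\bar x_{2:k}-\bar x_{k+1:n}\geq0$. Then
\[
\bar x_{1:k}-\bar x_{k+1:n}=g+u/k,\qquad
x_1-\bar x_{2:n}=u+\tfrac{n-k}{n-1}g.
\]
Bound $N_s(x_{2:n})$ from below using the split $k-1$, and apply the induction
hypothesis to $x_{1:k}$. This gives
\[
N_s(x)-N_s(x_{2:n})\leq\bigl(\gamma_n(k)-\gamma_{n-1}(k-1)\bigr)g
+\bigl(a_n(k)+\phi(k-1)\bigr)u.
\]
Parts (d) and (a) of Lemma~\ref{lem:coef} finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
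Call an interval of indices a \emph{leaf} of $w$ if $w$ restricted to it is a
base vector plus a constant. We first show, by induction on $s$, that some
maximizer has two properties. Every level set of $x$ is a leaf or a union of two
adjacent leaves, and the first and last level sets are leaves.

If $x$ is constant, take the base vector. Otherwise $s\geq1$. Let the first level
set be $\{1,\dots,k_1\}$ and the last be $\{k_2+1,\dots,n\}$, so that
$k_1\leq k_2$. For $0\leq k<k_1$, put $q=n-k-1\geq1$ and $c=\sum_i(x_1-x_i)$.
Since $N_{s-1}$ vanishes on constant vectors and $a_n(n)=0$,
\[
T(k)=a_n(q+1)c+N_{s-1}(x_{k+1:n}),\qquad
T(k+1)=a_n(q)c+N_{s-1}(x_{k+2:n}).
\]
By \eqref{eq:delete},
$N_{s-1}(x_{k+1:n})\leq N_{s-1}(x_{k+2:n})+\phi(q)c/q$. So
Lemma~\ref{lem:coef}(b) gives $T(k+1)\geq T(k)$. The sets $\cW_s(n)$ are
invariant under reversal combined with a change of sign. Hence also
$T(k-1)\geq T(k)$ for $k>k_2$, and some optimal split lies in $[k_1,k_2]$.

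Each side of this split takes at most $s$ values, so the induction hypothesis
applies to both sides. The split does not cut the first or last level set of $x$.
If it cuts another level set, the two pieces are the last level set of the left
side and the first of the right side, and both are leaves. This completes the
induction.

It remains to check the spread. A leaf is $\frac12$-spread. Suppose that a level
set consists of two leaves, of lengths $\ell_1$ and $\ell-\ell_1$, with
$\ell\geq3$. One leaf has length at least two and $w$ is nonincreasing, so the
means of the leaves differ by some $g\geq\frac12$. For $j\geq\ell_1$, the total
excess of the first $j$ entries over the common mean is
\[
g\,\frac{\ell_1(\ell-j)}\ell+\tfrac12\min\{j-\ell_1,\ell-j\}
\geq\frac{j(\ell-j)}{2\ell}\geq\tfrac14\min\{j,\ell-j\}.
\]
Here we used $\min\{j-\ell_1,\ell-j\}\geq(j-\ell_1)(\ell-j)/\ell$. The case
$j\leq\ell_1$ is symmetric.
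\end{proof}

\subsection{Proofs of the statistical consequences}

\begin{proof}[Proof of Corollary~\ref{cor:prox}]
Let $J$ have the stated property, and suppose that
$b=\sup_y\|\prox_J(y)-y\|_\infty$ is finite. Every subgradient of $J$ has the
form $y-\prox_J(y)$, so it lies in $[-b,b]^m$.

Take $z\in\cS\in\mathfrak C_r$, $f\in\PP_\cS\partial J(z)$, and
$\pi\in\cS^\perp$ with $\|\pi\|_\infty\leq1$. The point $z$ minimizes the
proximal objective at $z+f+\pi$ over $\cS$. By assumption the unrestricted
minimizer lies in $\cS$, so it equals $z$, and $f+\pi\in\partial J(z)$. Taking
$z=\PP_\cS x$ and maximizing over $\pi$ gives \eqref{eq:descent} with $t=1$.

This inequality passes to the sublinear function
$J_\infty(x)=\lim_{u\to\infty}J(ux)/u$. The case $\cS=\{0\}$ and the bound on
subgradients give $\|\cdot\|_1\leq J_\infty\leq b\|\cdot\|_1$. So $J_\infty/b$ is
a normalized gauge, and $\tau_r^\ast(m)\geq1/b$.

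Conversely, let $J$ be a normalized gauge with $t=\tau_r(J)>0$, and use the
penalty $2J/t$. Its proximal map moves each coordinate by at most $2/t$. If
$y=x+e$ and $\cS=\cS(x)$, then $\|y-\PP_\cS y\|_\infty\leq2$. Hence
$\langle z,y-\PP_\cS y\rangle\leq2\,\dist(z,\cS)$ for every $z$. By
\eqref{eq:descent}, replacing $z$ by $\PP_\cS z$ lowers the objective by at least
$\frac12\|z-\PP_\cS z\|_2^2$. The minimizer therefore lies in $\cS$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Since $\hat\Sigma\succeq0$ has positive diagonal, \eqref{eq:est} and its
restriction to $\cM$ have unique minimizers, by strict convexity and the
coercivity argument of \citet[Lemma~3]{RWRY}. Let $\tilde K$ be the restricted
one. Then $P(\tilde K^{-1}-\hat\Sigma)=\lambda F$, where $F$ has zero diagonal
and $\vp F\in\PP_\cS\partial J(\vp{\tilde K})$. Since $\PP_\cS$ does not increase
the $\ell_\infty$ norm, $|F|_\infty\leq1$.

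Put $E=\hat\Sigma-\Sigma^\ast$. For $\Delta\in\cM$ with
$|\Delta|_\infty\leq3\kappa\lambda$, the absolute row sums of $\Sigma^\ast\Delta$
are at most $\frac12$. So $K^\ast+\Delta\succ0$, and its inverse has absolute row
sums at most $2\kappa$. The remainder
\[
R(\Delta)=(K^\ast+\Delta)^{-1}-\Sigma^\ast+\Gamma\Delta
=\Sigma^\ast\Delta\Sigma^\ast\Delta(K^\ast+\Delta)^{-1}
\]
thus satisfies
$|R(\Delta)|_\infty\leq2\kappa^3d|\Delta|_\infty^2\leq\delta\leq\lambda$.

It follows that $\Delta\mapsto H(R(\Delta)-E-\lambda F)$ maps this ball into
itself, and Brouwer's theorem gives a fixed point $\Delta$. At the fixed point,
$P((K^\ast+\Delta)^{-1})=P(\tilde K^{-1})$. Strict convexity of $-\log\det$ on
$\cM$ gives $\tilde K=K^\ast+\Delta$. Since $3\kappa\lambda<\theta/2$, the matrix
$\tilde K$ has the correct coloring.

Let $\Pi=(\tilde K^{-1}-\hat\Sigma)/\lambda$. Then $\Pi-F$ is orthogonal to
$\cM$, and
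\[
\Pi-F=(Q-I)F+\lambda^{-1}(I-Q)(R(\Delta)-E).
\]
The operator $I-Q$ has norm at most $2\kappa^3$, so
$|\Pi-F|_\infty\leq(1-\alpha)\tau+4\kappa^3\delta/\lambda=\tau$. Thus $\Pi$ has
zero diagonal, $\vp\Pi\in B^\ast$, and
$\langle\vp\Pi,\vp{\tilde K}\rangle=J(\vp{\tilde K})$. These are the optimality
conditions for \eqref{eq:est}, so $\hat K=\tilde K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:match}]
(i) Here $d=2$ and $\theta\geq\frac14$, and edges of the same color carry
identical $2\times2$ blocks. For $F$ as in \eqref{eq:irr}, we therefore have
$K^\ast FK^\ast\in\cM$. So $QF=F$, and we may take $\alpha=1$.

The operator $P\Gamma|_\cM$ acts separately on each color, and it is the identity
on isolated vertices. Within a color, write an element of $\cM$ as its average
block plus diagonal deviations. Let $\Sigma_0$ be the covariance block of that
color. The operator acts on the average by $B\mapsto\Sigma_0B\Sigma_0$, and on
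each deviation by the entrywise square of $\Sigma_0$. Both maps are invertible
and do not depend on $p$. Hence $\kappa$ is bounded by an absolute constant.
Apply Theorem~\ref{thm:rec} with $\tau=1/(17\Lambda_2(m))$, which has order
$(\log p)^{-2}$.

(ii) Let $h=\lfloor p/4\rfloor\geq9$. Some $k\in\{h,\dots,2h-1\}$ has
$w_k-w_{k+1}\leq w_h/h$. Give $K^\ast$ exactly $k-1$ edges of value $\frac12$ and
two edges $e,e'$ of value $\frac14$. The corresponding covariance blocks have
diagonal and off-diagonal entries $(\frac43,-\frac23)$ and
$(\frac{16}{15},-\frac4{15})$. Obtain $\hat\Sigma\succ0$ from $\Sigma^\ast$ by
adding $3/h$ at $e$ and subtracting $3/h$ at $e'$.

Suppose that $\hat K$ has the correct coloring. We have
$\hat K^{-1}=\hat\Sigma+\lambda\Pi$, where $\Pi$ has zero diagonal and $\vp\Pi$
is a SLOPE subgradient at $\vp{\hat K}$. The diagonal entries of $\hat K^{-1}$
are at most $\frac43$, so $\lambda|\Pi|_\infty\leq\frac43+\frac23=2$. The entries
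of $\Pi$ on the $k+1\leq2h$ edges sum to $w_1+\dots+w_{k+1}\geq hw_h$. Hence
$\lambda w_h\leq4$. Moreover $\Pi_e,\Pi_{e'}\in[w_{k+1},w_k]$, and so
$\lambda|\Pi_e-\Pi_{e'}|\leq4/h$.

The blocks of $\hat K^{-1}$ at $e$ and $e'$ have the same diagonal entries
$a=\frac{16}{15}$. If such a block has off-diagonal entry $c$, its inverse has
off-diagonal entry $-c/(a^2-c^2)$, which is strictly monotone in $c$. So
$\hat K_e=\hat K_{e'}$ forces $(\hat K^{-1})_e=(\hat K^{-1})_{e'}$. This means
$\lambda|\Pi_e-\Pi_{e'}|=6/h$, a contradiction.
\end{proof}

\end{document}
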